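# Characterizing the Solution Path of Sharpness-Aware Minimization for Learning the Perturbation Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning the perturbation radius $\rho$ of sharpness-aware minimization (SAM) by bilevel optimization means searching along the curve $\theta^\star(\rho)$ of SAM solutions. We determine which curves can occur for smooth strongly convex losses. For condition number $\kappa$, the curve is absolutely continuous and satisfies
$$\int_0^R\|\dot\theta^\star(\rho)\|^2\,d\rho\le\frac{(\kappa-1)^2}{\kappa}R .$$
The constant is optimal for every $\kappa$. Conversely, every curve obeying this inequality with a constant smaller by a universal factor is exactly a SAM path, after two zero coordinates are appended. Thus the hypergradient in $\rho$ is square integrable and otherwise arbitrary. The characterization also gives the cost of learning $\rho\in[0,R]$ to accuracy $\varepsilon$. Grid search, random search and hypergradient methods need order $\kappa R^2/\varepsilon^2$ training runs in the worst case. A bisection guided by the optimal value of the SAM problem needs order $\sqrt\kappa R/\varepsilon$ runs, which is optimal.

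**Keywords:** Sharpness-Aware Minimization · Bilevel Optimization · Solution Path

## 1 Introduction

Sharpness-aware minimization (SAM) [5] trains a model by minimizing the largest training loss in a ball of radius $\rho$ around its parameters. Its performance depends on $\rho$, which is usually chosen by grid search. Wang, Jiang, Fu and Zhang [14] proposed to learn it instead. Their method, LETS, treats the SAM solution $\theta^\star(\rho)$ as a function of the radius and applies gradient descent to the squared generalization gap of this solution. For convex losses they point to iterative or implicit differentiation, and for neural networks they use a one-step approximation.

This formulation raises a basic question: *which curves $\rho\mapsto\theta^\star(\rho)$ can SAM produce?* The answer decides whether the hypergradient exists, how large it can be, and whether following it is cheaper than grid search. The implicit function theorem does not apply to the SAM objective, which has a kink at its minimizer because several worst-case perturbations balance there. Quadratic models do not help either, since their SAM path is constant by symmetry.

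We answer the question for smooth strongly convex losses, with three contributions. (i) We prove a dimension-free energy inequality for the SAM path and find its exact constant. The same result gives the exact worst-case length $(\sqrt\kappa-1/\sqrt\kappa)R$ of the path on $[0,R]$. (ii) We prove a converse: up to a universal factor and two extra dimensions, this inequality is the only restriction on the path. (iii) We give matching bounds on the number of training runs needed to learn the radius. In the worst case, hypergradients do not improve the order of grid search, whereas the optimal value of the SAM problem gives a quadratic saving.

**Notations.** The Euclidean norm is $\|\cdot\|$, and a dot denotes differentiation in the radius. The training and validation losses are $\mathcal L$ and $\mathcal L^{vl}$. For a random vector, $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. For $\kappa>1$ and a locally absolutely continuous curve $c$ on $[0,\infty)$, set
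$$\Lambda_\kappa=\frac{(\kappa-1)^2}{\kappa},\qquad \mathcal E(c)=\sup_{R>0}\frac1R\int_0^R\|\dot c(\rho)\|^2\,d\rho .$$

## 2 Related Work

**SAM and Robust Regularization.** In optimization, the SAM objective is known as the robust regularization of the loss. Lewis and Pang [8] study its Lipschitz behavior as a function. Pang [11] gives first-order approximations of robust solutions when the uncertainty set is small. We study the minimizer over the whole range of radii, as the bilevel problem of [14] requires.

**Regularity of Solution Paths.** Standard perturbation theory gives Hölder continuity with exponent $1/2$ for strongly convex problems with a Lipschitz parameter [3]. The closest result we know is due to Ross and Witt Nyström [12]: if $f(x,y)+A\|x\|^2-B\|y\|^2$ is convex with $A\ge0$ and $B>0$, then $\arg\min_yf(x,y)$ is differentiable for almost every $x$. Both results apply to the SAM path. Their conclusions do not imply finite length, or that the path is the integral of its derivative. For comparison, Tikhonov paths of smooth convex functions can have infinite length [2]. Here absolute continuity follows from a short convexity argument, and most of the work goes into the exact constant and the converse. The converse uses the extension formula of Drori and Taylor [4]. The additional difficulty is to bound the extension on a continuum of balls, rather than at the interpolation points.

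**Hyperparameter Search.** For several regularized problems, $O(1/\sqrt{\varepsilon'})$ parameter values approximate the path to objective error $\varepsilon'$ [6, 9]. Our upper bound is an analogue for the SAM radius. Bisecting according to the curvature of a convex function is the idea behind sandwich algorithms [13], and the dyadic counting argument goes back to Birman and Solomjak [1]. Our lower bounds hide a narrow bump at a random location, as is standard in global optimization. The converse theorem is what makes such bumps available as SAM paths.

## 3 The SAM Path

We first state the setting (Section 3.1), then characterize the paths (Section 3.2), and finally apply the characterization to learning the radius (Section 3.3). The three theorems are proved in the appendices.

### 3.1 Problem Formulation

Define
$$F(\theta,\rho)=\max_{\|\epsilon\|\le\rho}\mathcal L(\theta+\epsilon),\qquad \theta^\star(\rho)=\arg\min_\theta F(\theta,\rho),\qquad V(\rho)=\min_\theta F(\theta,\rho).$$
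We call $\theta^\star$ the *SAM path* and $V$ the *SAM value*. The upper-level objective of LETS is
$$H(\rho)=\tfrac12\big(\mathcal L^{vl}(\theta^\star(\rho))-\mathcal L(\theta^\star(\rho))\big)^2 .$$

**Assumption.** The loss $\mathcal L:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and has a $\kappa\mu$-Lipschitz gradient, where $\mu>0$ and $\kappa>1$.

Logistic regression with weight decay is an example. Under the assumption, $F(\cdot,\rho)$ is strongly convex, so the path is well defined. Dividing the loss by $\mu$ does not change the path. We therefore take $\mu=1$ and denote the resulting class of losses by $\mathcal F_\kappa(\mathbb R^d)$.

### 3.2 Characterizing SAM Paths

**Theorem 1 (Energy inequality).** *For every $\mathcal L\in\mathcal F_\kappa(\mathbb R^d)$, the SAM path is absolutely continuous on every interval $[0,R]$, and*
$$\mathcal E(\theta^\star)\le\Lambda_\kappa .$$
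*Consequently, for $r,s\in[0,R]$,*
$$\int_0^R\|\dot\theta^\star\|\,d\rho\le\Big(\sqrt\kappa-\frac1{\sqrt\kappa}\Big)R,\qquad \|\theta^\star(s)-\theta^\star(r)\|\le\sqrt{\Lambda_\kappa R\,|s-r|}. \tag{1}$$

**Theorem 2 (Converse).** *Let $\kappa>1$, and let $c:[0,\infty)\to\mathbb R^d$ be locally absolutely continuous with $c(0)=0$. Suppose that one of the following holds.*

*(a) $\mathcal E(c)\le10^{-8}\Lambda_\kappa$.*

*(b) $c$ is $v$-Lipschitz with $v^2<\Lambda_\kappa$, and $\|c(\rho)\|\le\eta\rho$ for all $\rho$. Here $\eta=\eta(\kappa,v)>0$ is sufficiently small.*

*Then some $\mathcal L\in\mathcal F_\kappa(\mathbb R^{d+2})$ with minimum value $0$ has SAM path $\theta^\star(\rho)=(c(\rho),0,0)$ for all $\rho\ge0$. If $c$ is $v$-Lipschitz with $v^2\le10^{-8}\Lambda_\kappa$, the loss can be chosen so that $V$ depends only on $\kappa$.*

The construction places two opposite worst-case perturbations in the two extra coordinates, where they hold the minimizer on the prescribed curve. The pair rotates as the radius grows, which leaves room for the loss to be smooth.

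**Optimality of the constants.** Fix $0<v<\sqrt{\Lambda_\kappa}$. The zigzag
$$c(\rho)=v\cdot\operatorname{dist}\big(\rho,\{(1+\eta/v)^j:j\in\mathbb Z\}\big)$$
satisfies (b) and has speed $v$ almost everywhere. Hence the energy bound and the length bound in Theorem 1 are both optimal for every $\kappa$, already in $\mathbb R^3$.

They remain optimal for real-analytic losses. Indeed, convolution with a narrow Gaussian preserves $\mathcal F_\kappa$ and approximates the loss uniformly. By strong convexity it approximates the path uniformly, and energy and length are lower semicontinuous.

**Corollary 3 (Hypergradients).** *Fix $\kappa>1$ and $0<\rho_0<R$. If $\mathcal L\in\mathcal F_\kappa(\mathbb R^d)$ and $\mathcal L^{vl}$ is continuously differentiable, then $H$ is absolutely continuous on $[0,R]$ and $\dot H\in L^2[0,R]$. Conversely, for every $g\in L^2[\rho_0,R]$ there are $\mathcal L,\mathcal L^{vl}\in\mathcal F_\kappa(\mathbb R^3)$ with $\dot H=g$ almost everywhere on $[\rho_0,R]$.*

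*Proof.* The first statement follows from Theorem 1 and the chain rule. For the second, take a positive primitive $H_0$ of $g$ on $[\rho_0,R]$. Extend $\phi=\sqrt{2H_0}$ continuously to $[0,\infty)$ by constants. For small $t>0$, the curve $c=t(\phi-\phi(0))$ satisfies Theorem 2(a). Let $\mathcal L$ realize it, and set $\mathcal L^{vl}(\theta)=\mathcal L(\theta)+\phi(0)+\theta_1/t$. The generalization gap along the path is then $\phi$. ∎

In particular, the hypergradient can be unbounded above and below on every subinterval of $[\rho_0,R]$, even when $\kappa$ is arbitrarily close to $1$.

### 3.3 Learning the Perturbation Radius

Let $U$ be an upper-level criterion that is $1$-Lipschitz on $\theta^\star([0,R])$ and can be evaluated at any trained model. An example is the suitably scaled absolute generalization gap, which has the same optimal radii as $H$.

A *run* solves the SAM problem at one radius in $[0,R]$. A tuner may be randomized. With probability at least $1/2$, it must return one of its trained models $\hat\theta$ satisfying
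$$U(\hat\theta)\le\min_{0\le\rho\le R}U(\theta^\star(\rho))+\varepsilon .$$
We distinguish three kinds of tuner.

- A *nonadaptive* tuner chooses all radii before the first run. Grid search and random search are examples.
- A *model-based* tuner chooses radii sequentially. Each run reveals $\theta^\star(\rho)$, the derivative $\dot\theta^\star(\rho)$ when it exists, and the values and gradients of both losses at $\theta^\star(\rho)$. Exact hypergradient descent with restarts and Bayesian optimization of $H$ are examples.
- A *value-based* tuner also observes $V(\rho)$.

**Theorem 4 (Number of runs).** *Let $\kappa\ge2$ and $n=\sqrt\kappa R/\varepsilon\ge1$. The optimal worst-case number of runs is as follows.*

| Tuner | Number of runs |
|---|---|
| Nonadaptive | $\Theta(n^2)$ |
| Model-based | $\Theta(n^2)$ |
| Value-based | $\Theta(n)$ |

*The constants are universal. The upper bounds hold in every dimension, and the lower bounds hold in $\mathbb R^3$. Algorithm 1 succeeds with at most $8n+3$ runs.*

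> **Algorithm 1** Bisection on the SAM value.
>
> **Require:** range $R$, accuracy $\varepsilon$, strong convexity constant $\mu$. Write $W(\rho)=V(\rho)-\mu\rho^2/2$.
>
> 1. Run SAM at $0$ and $R$, and put $[0,R]$ in a queue.
> 2. While the queue is nonempty:
>    - remove an interval $[l,r]$ and run SAM at $m=(l+r)/2$;
>    - if $W(l)+W(r)-2W(m)>\mu\varepsilon^2/2$, add $[l,m]$ and $[m,r]$ to the queue.
> 3. Return the trained model with the smallest value of $U$.

The algorithm does not need to know $\kappa$, and it uses validation data only in its last step. Its advantage has a simple source. The path can make an excursion between two tested radii and return, leaving no trace in either trained model. Every excursion, however, increases the slope of the convex function $W$, and this increase cannot be undone.

## 4 Conclusion

For smooth strongly convex losses, SAM paths are the curves of bounded mean energy, up to a universal factor and two extra dimensions. The exact bound on the mean energy is $(\kappa-1)^2/\kappa$. The hypergradient of the radius is square integrable and has no further regularity in general. Learning the radius can be quadratically cheaper than grid search when the SAM value guides the search.

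These are worst-case results about the exact lower-level solution. They do not cover nonconvex losses, the one-step approximation used by LETS in practice, or perturbation sets that depend on the parameters.

## Appendix A. Proof of Theorem 1

Throughout the appendices, $b=\kappa-1$.

Fix $r>0$ and write $\theta=\theta^\star(r)$. By strict convexity, each maximizer of $\mathcal L$ on the ball of radius $r$ around $\theta$ lies on the sphere. Its gradient is a positive multiple of the outer normal. By Danskin's theorem, $0$ lies in the convex hull of these gradients. After reweighting, we obtain finitely many distinct unit vectors $u_i$ and weights $q_i>0$ such that the points $z_i=\theta+ru_i$ satisfy
$$\mathcal L(z_i)=V(r),\qquad\nabla\mathcal L(z_i)=\lambda_iu_i,\qquad\sum_iq_i=1,\qquad\sum_iq_iu_i=0 .$$
There are at least two such points. In this appendix, $\mathbb E$ denotes averaging with the weights $q_i$. Set
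$$a_i=\lambda_i-r,\qquad\lambda(r)=\big(\mathbb E\,\lambda_i^{-1}\big)^{-1},\qquad\lambda(0)=0 .$$

**Claim 1.** *We have $0\le a_i\le br$ and*
$$(a_i-a_j)^2\le4a_j(br-a_i). \tag{2}$$
*In particular, $r\le\lambda(r)\le\kappa r$, and the $a_i$ are either all zero or all positive.*

The function $g=\mathcal L-\frac12\|\cdot-\theta\|^2$ is convex and $b$-smooth. Hence [10, Theorem 2.1.5]
$$g(z_i)\ge g(z_j)+\langle\nabla g(z_j),z_i-z_j\rangle+\frac1{2b}\|\nabla g(z_i)-\nabla g(z_j)\|^2 .$$
Since $g(z_i)=g(z_j)$ and $\nabla g(z_i)=a_iu_i$, this reads
$$br\,a_j\|u_i-u_j\|^2\ge\|a_iu_i-a_ju_j\|^2=(a_i-a_j)^2+a_ia_j\|u_i-u_j\|^2 .$$
Taking $i\ne j$ shows that $a_j\ge0$, and that $a_j=0$ forces $a_i=0$. If $a_j>0$, it gives $a_i\le br$. Finally, $\|u_i-u_j\|^2\le4$ gives (2).

**Claim 2.** *For all $r,s\ge0$, with $h=s-r$ and $\delta=\theta^\star(s)-\theta^\star(r)$,*
$$V(s)-V(r)-\lambda(r)h\ge\tfrac12h^2+\tfrac12\|\delta\|^2. \tag{3}$$

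Let $r,s>0$. Since $V(s)\ge\mathcal L(\theta^\star(s)+su_i)$, strong convexity at $z_i$ gives
$$\begin{aligned}V(s)-V(r)&\ge\lambda_i(\langle\delta,u_i\rangle+h)+\tfrac12\|\delta+hu_i\|^2\\&=(\lambda_i+h)(\langle\delta,u_i\rangle+h)+\tfrac12\|\delta\|^2-\tfrac12h^2 .\end{aligned}$$
Here $\lambda_i+h\ge s>0$. Averaging with weights proportional to $q_i/(\lambda_i+h)$ yields
$$V(s)-V(r)\ge hP(h)+\tfrac12\|\delta\|^2-\tfrac12h^2,\qquad P(h)=\big(\mathbb E(\lambda_i+h)^{-1}\big)^{-1}.$$
By Jensen's inequality, $P'=P^2\,\mathbb E(\lambda_i+h)^{-2}\ge1$. Thus $hP(h)\ge h\lambda(r)+h^2$, which proves (3).

The case of a zero radius follows by taking limits, because
$$V(0)+\tfrac12\|\theta^\star(s)-\theta^\star(0)\|^2\le V(s)\le V(0)+\tfrac\kappa2s^2 .$$

**Absolute continuity.** By (3), $V$ is convex with subgradient $\lambda$, so $\lambda$ is nondecreasing. Adding (3) to the inequality with $r$ and $s$ exchanged gives $\|\delta\|^2\le(\lambda(s)-\lambda(r))h$. For nonoverlapping intervals in $[0,R]$, Cauchy–Schwarz therefore gives
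$$\sum\|\delta\|\le\Big(\kappa R\sum|h|\Big)^{1/2}.$$
So $\theta^\star$ is absolutely continuous.

At almost every $r>0$, both $\theta^\star$ and $\lambda$ are differentiable. Fix such an $r$. Then
$$V(r+h)=V(r)+\lambda(r)h+\tfrac12\dot\lambda(r)h^2+o(h^2).$$
Write $v=\|\dot\theta^\star(r)\|$, $k=\lambda(r)/r\in[1,\kappa]$ and $m=k-1$. We will prove
$$v^2\le\frac mk\Big(\dot\lambda(r)-1+\log\frac\kappa k\Big). \tag{4}$$

Strong convexity at $z_i$ can be written as $\mathcal L(z)\ge V(r)+\frac12\|z-\theta+a_iu_i\|^2-\frac12\lambda_i^2$. Maximizing over the ball of radius $s$ around $\theta^\star(s)$ gives
$$V(s)-V(r)\ge\tfrac12\big(\|\delta+a_iu_i\|+s\big)^2-\tfrac12\lambda_i^2. \tag{5}$$
If all $a_i$ vanish, then $k=1$ and (5) gives $s\|\delta\|=O(h^2)$. Hence $v=0$ and (4) holds.

Now suppose that all $a_i$ are positive, so that $m>0$. Put $t_i=\langle\dot\theta^\star(r),u_i\rangle$. Then $\mathbb Et_i=0$ and $t_i^2\le v^2$. Both sides of (5) vanish and are differentiable at $h=0$, so their derivatives agree:
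$$\lambda(r)=\lambda_i(1+t_i).$$
It follows that $-1<t_i<m$ and $\lambda_i/a_i=k/(m-t_i)$.

**Claim 3.** $v^2\le\frac mk(\dot\lambda(r)-1)+\frac2k\mathbb Et_i^2$.

The right side of (5) equals
$$\lambda_i(\langle\delta,u_i\rangle+h)+\tfrac12(\langle\delta,u_i\rangle+h)^2+\frac{\lambda_i}{2a_i}\big(\|\delta\|^2-\langle\delta,u_i\rangle^2\big)+o(h^2).$$
Average with the probability weights $q_i(1+t_i)$. The first term becomes exactly $\lambda(r)h$. Comparing the terms of order $h^2$, and dropping the index $i$, we obtain
$$\dot\lambda(r)\ge\mathbb E\Big[(1+t)^3+(v^2-t^2)\frac{k(1+t)}{m-t}\Big].$$
Let $\varphi=\frac{m(1+t)}{m-t}=1+\frac{kt}{m-t}$. Since $\mathbb Et=0$, we have $\mathbb E\varphi=1+\mathbb E\frac{kt^2}{m(m-t)}$. Multiplying the last display by $m/k$ and rearranging gives
$$v^2-\frac mk(\dot\lambda(r)-1)\le\mathbb E\Big[t^2\Big(\varphi-\frac{kv^2}{m(m-t)}-\frac mk(3+t)\Big)\Big].$$
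Using first $v^2\ge t^2$ and then $t<m$, the inner bracket is at most
$$1-\frac{3m}k+t\Big(\frac km-\frac mk\Big)\le1-\frac{3m}k+\frac{k+m}k=\frac2k .$$

**Claim 4.** $\mathbb Et_i^2\le\frac m4\log(\kappa/k)$.

Write $\max_i\lambda_i=(k+x)r$ and $\min_i\lambda_i=(k-y)r$, where $x,y\ge0$. The variable $t_i$ has mean zero and lies in $[-\frac x{k+x},\frac y{k-y}]$. Since $k-y\ge1$,
$$\mathbb Et_i^2\le\frac{xy}{(k+x)(k-y)}\le\frac{xy}{k+x}.$$
If $k=\kappa$, then $x=0$ and the claim follows. Otherwise, (2) gives $4xy\le(x+y)^2\le4(m-y)(\kappa-k-x)$. With $p=k+x$, this rearranges to $y\le m(\kappa-p)/(\kappa-k)$. Using $p+\kappa k/p\ge2\sqrt{\kappa k}$, we get
$$\mathbb Et_i^2\le m\frac{(\kappa-p)(p-k)}{(\kappa-k)p}\le m\frac{\sqrt\kappa-\sqrt k}{\sqrt\kappa+\sqrt k}=m\tanh\Big(\frac14\log\frac\kappa k\Big)\le\frac m4\log\frac\kappa k .$$

**Integration.** Claims 3 and 4 imply (4). Define
$$f(r)=r\,\psi\big(\lambda(r)/r\big),\qquad\psi(k)=k+\log\frac\kappa k-2+\frac1\kappa .$$
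The function $\psi$ increases on $[1,\kappa]$ from $\psi(1)\ge0$ to $\psi(\kappa)=\Lambda_\kappa$. By (4), for almost every $r$,
$$\dot f(r)=\frac mk\Big(\dot\lambda(r)-1+\log\frac\kappa k\Big)+\frac1k\Big(\log\frac\kappa k-1+\frac k\kappa\Big)\ge\|\dot\theta^\star(r)\|^2 .$$

Up to a smooth function of $r>0$, $f(r)$ equals $\lambda(r)-r\log\lambda(r)$. The map $p\mapsto p-r\log p$ is nondecreasing for $p\ge r$, and $\lambda$ is nondecreasing. Thus on each $[r_0,R]$ with $r_0>0$, the function $f(r)+Cr$ is nondecreasing for some $C$. Lebesgue's theorem on monotone functions gives
$$\int_{r_0}^R\|\dot\theta^\star\|^2\,d\rho\le f(R)-f(r_0)\le\Lambda_\kappa R .$$
Let $r_0\to0$. The inequalities (1) follow by Cauchy–Schwarz. ∎

## Appendix B. Proof of Theorem 2

### B.1 Constructing the Loss

We will choose a continuous nondecreasing function $a:(0,\infty)\to(0,\infty)$ and unit vectors $u(r)\in\mathbb R^2$. Define
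$$V_0(r)=\frac{r^2}2+\int_0^ra(t)\,dt,\qquad D(s,r)=\int_r^s\big(a(t)-a(r)\big)\,dt .$$
An *index* is a pair $i=(r_i,\sigma_i)\in(0,\infty)\times\{\pm1\}$. Given $s>0$, put
$$\delta_i=c(s)-c(r_i),\qquad Y_i=\sigma_ia(r_i)u(r_i),\qquad X_i=(\delta_i,Y_i)\in\mathbb R^{d+2}.$$
In this appendix, $\mathbb E$ and $\operatorname{Var}$ refer to a finitely supported probability distribution $\alpha$ on indices.

**Claim 5.** *Suppose that for all $s>0$ and all $\alpha$,*
$$\mathbb E\big[D(s,r)-\tfrac12\|\delta\|^2+s\,a(r)\big]-s\|\mathbb EX\|\ge\frac{\operatorname{Var}X}{2b}. \tag{6}$$
*Then some $\mathcal L\in\mathcal F_\kappa(\mathbb R^{d+2})$ has SAM path $(c,0,0)$ and SAM value $V_0$.*

Let $G_i=(-c(r_i),Y_i)$ and
$$Q_i(z)=V_0(r_i)+\tfrac12\|z+G_i\|^2-\tfrac12\big(a(r_i)+r_i\big)^2 .$$
We use the extension formula of [4], with infinitely many indices:
$$\mathcal L(z)=\sup_\alpha\Big\{\mathbb EQ(z)+\frac{\operatorname{Var}G}{2b}\Big\}.$$
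Write $z_s=(c(s),0,0)$, so that $z_s+G_i=X_i$ and $\operatorname{Var}G=\operatorname{Var}X$. Expanding the square shows that the left side of (6) is $V_0(s)-\max_{\|z-z_s\|\le s}\mathbb EQ(z)$. Hence $F(z_s,s)\le V_0(s)$.

The function $\mathcal L-\frac12\|\cdot\|^2$ is a supremum of affine functions, so it is convex. The expression in braces also equals
$$\frac\kappa2\|z\|^2-\frac1{2b}\|bz-\mathbb EG\|^2+\ell(\alpha),$$
where $\ell$ is linear in $\alpha$. Thus $\frac\kappa2\|\cdot\|^2-\mathcal L$ is a partial infimum of a jointly convex function, and is convex. It is nowhere $+\infty$ and is finite on a ball, so it is finite everywhere. These two convexity properties give $\mathcal L\in\mathcal F_\kappa$.

Finally, let $z\ne z_s$. For one of the two signs $\sigma$, we have $\|z+G_{(s,\sigma)}\|^2\ge\|z-z_s\|^2+a(s)^2$. Since $\mathcal L\ge Q_{(s,\sigma)}$,
$$F(z,s)\ge V_0(s)+\tfrac12\big(\|z+G_{(s,\sigma)}\|+s\big)^2-\tfrac12\big(a(s)+s\big)^2>V_0(s).$$
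The same lower bound at $z=z_s$ gives $F(z_s,s)=V_0(s)$. The case $s=0$ follows by continuity, and in particular $\min\mathcal L=0$.

### B.2 Curves of Small Energy

Assume (a). Let $N=b/400$ and $B=1+10/N\le4000\kappa/b$.

**Claim 6.** *The function $a$ can be chosen so that, for all $r,s>0$,*
$$Nr\le a(r)\le2Nr,\qquad D(s,r)\ge\frac N2(s-r)^2+\frac B2\|c(s)-c(r)\|^2. \tag{7}$$

Let $M(t)$ be the supremum of the averages of $\|\dot c\|$ over intervals in $[0,\infty)$ containing $t$. We bound $\int_0^RM^2$ by treating two kinds of interval.

The uncentered maximal operator has norm $1+\sqrt2$ on $L^2(\mathbb R)$ [7]. So the intervals inside $[0,2R]$ contribute at most $12\mathcal E(c)R$. An interval that meets $[0,R]$ and has right endpoint $s>2R$ has length at least $s/2$. Its squared average is therefore at most $2\mathcal E(c)$. Altogether, $\int_0^RM^2\le14\mathcal E(c)R$.

Set $a(r)=Nr+B\int_0^rM^2$. The first part of (7) holds because $14B\mathcal E(c)\le N$. Between $r$ and $s$ we have $M\ge\|c(s)-c(r)\|/|s-r|$, and integrating twice gives the second part. This proves the claim.

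If $c$ is $v$-Lipschitz with $v^2\le10^{-8}\Lambda_\kappa$, then $Bv^2\le N$, and $a(r)=2Nr$ also satisfies (7). With this choice, $V_0$ depends only on $\kappa$.

**Claim 7.** *If (7) holds and $u(r)$ has polar angle $\frac12\log a(r)$, then (6) holds.*

Fix $s$ and $\alpha$. Choose a unit vector $\nu=(\nu_1,\nu_2)\in\mathbb R^d\times\mathbb R^2$ with $\langle\nu,\mathbb EX\rangle=\|\mathbb EX\|$. Write $a_i=a(r_i)$ and $U_i=\sigma_iu(r_i)$. The left side of (6) is $\mathbb ES$, where
$$S_i=D(s,r_i)-\tfrac12\|\delta_i\|^2+s\big(a_i-\langle\nu,X_i\rangle\big).$$
Call $i$ *near* if $r_i\in[s/2,2s]$, and *far* otherwise. We first show that
$$S_i\ge\frac{\|\delta_i\|^2}N+S_i',\qquad S_i'=\begin{cases}\frac N4s^2\|U_i-\nu_2\|^2,&i\text{ near},\\[2pt] \frac N{16}\max(r_i,s)^2,&i\text{ far}.\end{cases} \tag{8}$$
For near $i$, this follows from (7), the bound $a_i\ge Ns/2$, and
$$a_i-\langle\nu,X_i\rangle=\frac{\|X_i-a_i\nu\|^2-\|\delta_i\|^2}{2a_i}\ge\frac{a_i}2\|U_i-\nu_2\|^2-\frac{\|\delta_i\|^2}{2a_i}.$$
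For far $i$, we have $|s-r_i|\ge\max(r_i,s)/2$ and $a_i-\langle\nu,X_i\rangle\ge-\|\delta_i\|$. Then (8) follows from (7) and
$$s\|\delta_i\|\le2|s-r_i|\,\|\delta_i\|\le\frac N4(s-r_i)^2+\frac4N\|\delta_i\|^2 .$$

Next we show that every pair of indices satisfies
$$\|Y_i-Y_j\|^2\le800N(S_i'+S_j'). \tag{9}$$
Suppose that at least one is far, and label them so that $i$ is a far index with the largest radius. Then $r_i+r_j\le3\max(r_i,s)$, so
$$\|Y_i-Y_j\|^2\le36N^2\max(r_i,s)^2=576NS_i' .$$
If both are near, then $a_i,a_j\in[Ns/2,4Ns]$. The angle $\phi=\frac12|\log(a_i/a_j)|$ is less than $\pi/2$. For either choice of signs, $\|U_i-U_j\|\ge2\sin(\phi/2)\ge0.9\phi$. Also $|a_i-a_j|\le8Ns\phi$. Hence
$$\|Y_i-Y_j\|^2=(a_i-a_j)^2+a_ia_j\|U_i-U_j\|^2\le96N^2s^2\|U_i-U_j\|^2\le768N(S_i'+S_j').$$

Since $800N=2b$, (8) and (9) give $\|X_i-X_j\|^2\le2b(S_i+S_j)$. Averaging over independent $i,j\sim\alpha$ proves (6). This establishes case (a) and the last statement of the theorem.

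### B.3 Curves of Nearly Maximal Speed

Assume (b). Choose $b_0\in(0,b)$ with $v^2<b_0^2/(1+b_0)$, and put $\tau=1-b_0/b$. Let $a(r)=b_0r$, let $u(r)$ have polar angle $\omega\log r$, and take $\eta=\omega^{-3}$. We will choose $\omega$ large. All constants in $O(\cdot)$ below depend only on $b$, $b_0$ and $v$.

We have $D(s,r)=b_0(s-r)^2/2$ and $\operatorname{Var}X=\mathbb E\|\delta\|^2+b_0^2\mathbb Er^2-\|\mathbb EX\|^2$. Substituting these shows that (6) is equivalent to
$$(1+b_0)\Delta^2\le T,\qquad\text{where}\quad\Delta^2=\mathbb E\|\delta\|^2,\quad T=(b_0s-\|\mathbb EX\|)^2+\tau\operatorname{Var}X. \tag{10}$$
Replacing $c$ by $c(s\,\cdot)/s$ preserves (b), and rescaling the radius only rotates $u$. We may therefore assume $s=1$. Then
$$\|\delta_i\|\le\min\{v|r_i-1|,\ \eta(1+r_i)\}.$$

*Case 1: $T\ge\omega^{-4}$.* We have $b_0^2\mathbb Er^2\le\|\mathbb EX\|^2+\operatorname{Var}X=O(1+T)$. Hence $\Delta^2=O(\eta^2(1+T))=O(\omega^{-2}T)$, which gives (10) for large $\omega$.

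*Case 2: $T<\omega^{-4}$.* Put $\zeta^2=\operatorname{Var}X$, so that $\zeta=O(\sqrt T)=O(\omega^{-2})$. Choose an index $j$ with $\|X_j-\mathbb EX\|\le\zeta$. Then $\|X_j\|=b_0+O(\omega^{-2})$. Since $b_0r_j\le\|X_j\|\le b_0r_j+\eta(1+r_j)$, it follows that $r_j=1+O(\omega^{-2})$.

Let $p_i=\|Y_i-Y_j\|/b_0$. Then $|r_i-r_j|\le p_i$ and $\mathbb Ep^2=O(\zeta^2)$. We claim that
$$|r_i-r_j|\le\frac{8p_i}\omega+2\omega p_i^2,\qquad\|\delta_i-\delta_j\|=O(p_i/\omega). \tag{11}$$

If $p_i\le1/(2\omega)$, then $r_i,r_j\in[1/2,2]$. The angle $\phi=\omega|\log(r_i/r_j)|$ satisfies $\omega|r_i-r_j|/2\le\phi\le1$. Thus $p_i\ge r_j\sin\phi\ge\omega|r_i-r_j|/8$. This gives the first bound in (11), and the Lipschitz property of $c$ gives the second.

If $p_i>1/(2\omega)$, then $|r_i-r_j|\le p_i\le2\omega p_i^2$, and
$$\|\delta_i-\delta_j\|\le\eta(r_i+r_j)\le\eta(4+p_i)\le\eta(8\omega+1)p_i .$$
So (11) holds in this case too.

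Taking expectations in (11), and using $\zeta=O(\omega^{-2})$, gives
$$|\mathbb Er-r_j|=O(\zeta/\omega),\qquad\Delta\le v|r_j-1|+O(\zeta/\omega). \tag{12}$$
In particular, $\Delta=O(\omega^{-2})$. Since $\operatorname{Var}r\le\mathbb Ep^2$,
$$\|\mathbb EX\|^2=b_0^2\mathbb Er^2+\Delta^2-\zeta^2=b_0^2(\mathbb Er)^2+O(\zeta^2+\Delta^2).$$
As $\|\mathbb EX\|\ge b_0/2$, this implies $\|\mathbb EX\|=b_0\mathbb Er+O((\zeta+\Delta)/\omega)$. Combining it with (12) and $\big|b_0-\|\mathbb EX\|\big|\le\sqrt T$, we obtain
$$\Delta\le\frac v{b_0}\sqrt T+O\Big(\frac{\sqrt T+\Delta}\omega\Big).$$
Because $(1+b_0)v^2/b_0^2<1$, inequality (10) holds for large $\omega$, uniformly in $c$ and $\alpha$. Claim 5 completes the proof. ∎

## Appendix C. Proof of Theorem 4

**Grid search.** Use the radii $jR/\lceil n^2\rceil$ for $1\le j\le\lceil n^2\rceil$. Every $\rho\in[0,R]$ is within $R/n^2$ of one of them. By (1), every point of the path is within $\varepsilon$ of a trained model. This proves the first two upper bounds.

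**Bisection.** By (3), $W$ is convex with subgradient $w(\rho)=\lambda(\rho)-\rho\in[0,b\rho]$, and
$$\tfrac12\|\theta^\star(t)-\theta^\star(m)\|^2\le W(t)-W(m)-w(m)(t-m).$$
The right side is a nonnegative convex function of $t$. On an interval $[l,r]$ with midpoint $m$, it is at most the sum of its endpoint values, which is $W(l)+W(r)-2W(m)$. So if the interval is not split, $\theta^\star(t)$ is within $\varepsilon$ of $\theta^\star(m)$ for all $t\in[l,r]$.

Convexity also gives
$$W(l)+W(r)-2W(m)\le\tfrac12(r-l)\big(w(r)-w(l)\big).$$
Thus $w$ increases by more than $2^j\varepsilon^2/R$ across every split interval of length $2^{-j}R$. Its total increase is at most $\kappa R$, so the number of splits is at most
$$\sum_{j\ge0}\min\{2^j,\,n^22^{-j}\}\le4n .$$
The algorithm therefore examines at most $8n+1$ intervals and uses at most $8n+3$ runs. The unsplit intervals cover $[0,R]$, so the returned model is $\varepsilon$-optimal.

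**Lower bounds.** For a closed interval $I\subset[R/2,R]$ of length $\ell$, let $c_I$ be the symmetric tent of height $2\varepsilon$ supported on $I$. It is $(4\varepsilon/\ell)$-Lipschitz, and $\mathcal E(c_I)\le32\varepsilon^2/(\ell R)$.

For $\kappa\ge2$ we have $\Lambda_\kappa\ge\kappa/4$. Hence, for a sufficiently large universal constant $C$, Theorem 2 realizes $c_I$ by a loss $\mathcal L_I\in\mathcal F_\kappa(\mathbb R^3)$ in each of two settings:

- $\ell=CR/n^2$, which we use against nonadaptive and model-based tuners;
- $\ell=CR/n$, with $V$ independent of $I$, which we use against value-based tuners.

Set $\mathcal L_I^{vl}(\theta)=\mathcal L_I(\theta)+2\varepsilon-\theta_1$. The absolute generalization gap is $U(\theta)=|2\varepsilon-\theta_1|$. Along the path it has minimum $0$, and it equals $2\varepsilon$ outside $I$. A successful tuner must therefore make a run in $I$.

Outside $I$, the trained model, its derivative, the training loss and the training gradient all vanish. The validation loss and gradient are $2\varepsilon$ and $(-1,0,0)$. In the second setting, $V$ is also the same for every $I$. So no observation available to an adaptive tuner outside $I$ depends on $I$.

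Choose $I$ uniformly among $J=\lfloor R/(4\ell)\rfloor$ disjoint intervals, and fix the tuner's random seed. Until it first hits $I$, its sequence of radii is independent of $I$. With $T$ runs, it succeeds with probability at most $T/J$. Averaging over the seed gives $T\ge J/2$.

At least one run is always needed, which covers the case $J=0$. We obtain $T=\Omega(n^2)$ in the first setting and $T=\Omega(n)$ in the second. ∎

## References

1. Birman, M.S., Solomjak, M.Z.: Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mathematics of the USSR-Sbornik (1967)
2. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Preprint arXiv:2001.07999 (2020)
3. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer (2000)
4. Drori, Y., Taylor, A.: On the oracle complexity of smooth strongly convex minimization. Preprint arXiv:2101.09740 (2021)
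5. Foret, P., Kleiner, A., Mobahi, H., Neyshabur, B.: Sharpness-aware minimization for efficiently improving generalization. In: ICLR (2021)
6. Giesen, J., Müller, J., Laue, S., Swiercy, S.: Approximating concavely parameterized optimization problems. In: NeurIPS (2012)
7. Grafakos, L., Montgomery-Smith, S.: Best constants for uncentred maximal functions. Bulletin of the London Mathematical Society (1997)
8. Lewis, A.S., Pang, C.H.J.: Lipschitz behavior of the robust regularization. Preprint arXiv:0810.0098 (2008)
9. Ndiaye, E., Le, T., Fercoq, O., Salmon, J., Takeuchi, I.: Safe grid search with optimal complexity. In: ICML (2019)
10. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
11. Pang, C.H.J.: First order dependence on uncertainty sets in robust optimization. Preprint arXiv:1006.1818 (2010)
12. Ross, J., Witt Nyström, D.: Differentiability of the argmin function and a minimum principle for semiconcave subsolutions. Journal of Convex Analysis (2020)
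13. Rote, G.: The convergence rate of the sandwich algorithm for approximating convex functions. Computing (1992)
14. Wang, X., Jiang, W., Fu, S., Zhang, Y.: Enhancing sharpness-aware minimization by learning perturbation radius. Preprint arXiv:2408.08222 (2024)
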